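# The Price of Moments in Target Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral target encoding fits a hierarchical beta-binomial model from two moments of the category counts. We determine how much is lost by this restriction, and how much is recovered by using more moments. We work under that model and its extension to any number of classes. Category sizes are at most $N$, and the number of categories tends to infinity. We compare the local minimax squared-error regret of encoders fitted from the first $d\ge2$ moments with that of encoders fitted from all the counts. We prove that the largest ratio, over all priors of the model and all distributions of sizes, is

$$\frac{\log(N/\log N)}{\frac12+\frac13+\dots+\frac1d},$$

up to an additive error of at most 8. In the worst case, every two-moment encoder can thus be improved by a factor of about $2\log N$, and the best one by no more. The worst-case ratio tends to 1 if and only if $d\ge N^{1/2-o(1)}$. When the concentration of the prior is known, we compute exactly the worst-case loss of the best linear unbiased estimator.

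## 1 Introduction

Target encoding represents a category by an estimate of the target's distribution within that category (Micci-Barreca, 2001). Small categories call for shrinkage, and the amount of shrinkage has to be learnt from the data. For a binary target, this is naturally done in the *hierarchical beta-binomial model* (HBBM), where the target rates of the categories share a beta prior.

Bouayad and Mihelich (n.d.) fit this prior by *spectral inference*, which repeatedly matches its first two moments to the averaged posterior moments. When the concentration of the prior is known (*partial inference*), they prove that the limit is the best linear unbiased estimator (BLUE). They propose extending this optimality result to the case where all parameters are unknown (*complete inference*), and extending the method to multinomial targets. Their experiments suggest that avoiding the likelihood costs no accuracy. This raises the question of how accurate an encoder fitted from a few moments can be.

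The efficiency of moment estimators is an old subject. Fisher (1941) and Anscombe (1950) studied it for the negative binomial distribution. The closest earlier work is that of Shenton (1950), who expanded the information in orthogonal polynomials and evaluated the efficiency of moments for identically distributed counts, including beta-binomial ones. Jarrett (1984) developed such expansions in general. Kleinman (1973) studied weighted moments for proportions with unequal sizes, and Crowder (1987) studied optimal quadratic estimating equations.

More recently, Balanov et al. (2026) showed that finitely many moments are nearly efficient in Gaussian latent-variable models with a weak signal. Hernández (2026) showed that, in target encoding, a beta prior with the correct two moments reproduces the oracle on categories seen at most once, whatever the common prior. His result concerns the shape of the prior, while our question concerns the error made in estimating it. To our knowledge, the worst-case loss of moment methods in the HBBM has not been determined in this literature.

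### Main contributions and results

We consider all encoders that are fitted from the first $d$ moments of the counts, these moments being available separately for each category size. We assume neither unbiasedness nor smoothness, and we put no limit on computation. The *price* of $d$ moments is the ratio between the best regret in this class and the best regret obtainable from all the counts. Regret is measured in squared error and in the local minimax sense. The model is assumed correct, and the number of categories tends to infinity while sizes stay at most $N$.

Our main result, theorem 3.4, determines the worst-case price to within an absolute additive constant. It holds simultaneously for all $N\ge3$, all $2\le d\le N$ and all numbers of classes. The price of two moments is $2\log(N/\log N)+O(1)$. The price of $N^\gamma$ moments tends to $(1-\gamma)/\gamma$ for $0<\gamma\le1/2$. No reweighting of spectral inference, and no extension of it to a fixed number of moments, has a bounded price.

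For partial inference, we obtain an exact worst-case formula for every distribution of sizes. We also compute limiting prices for equal sizes and for sizes following Zipf's law.

### Organisation of the paper

Section 2 defines the encoders and identifies their optimal regret. Section 3 states the bounds on the price, and section 4 presents two exactly solvable benchmarks. All proofs are in the supplementary material, after the references.

### General notations

We write $H_d=1+\frac12+\dots+\frac1d$, $(x)_k=x(x+1)\cdots(x+k-1)$ and $\log^+x=\max(\log x,0)$. Logarithms are natural. For a vector $a$, we write $|a|$ for the sum of its coordinates and $\|a\|$ for its Euclidean norm. We identify a symmetric matrix $M$ with the quadratic form $M(u)=u^\top Mu$.

## 2 Bayesian target encoding from moments

The target has $K\ge2$ classes. There are $J$ categories, with non-random sizes $n_j\in\{1,\dots,N\}$. Independently for each category, we draw

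$$\pi_j\sim\mathrm{Dirichlet}(\alpha),\qquad A_j\mid\pi_j\sim\mathrm{Multinomial}(n_j,\pi_j),$$

and we observe the count vector $A_j$. Here $\alpha\in(0,\infty)^K$. The *concentration* is $\nu=|\alpha|$, and the prior mean is $\mu=\alpha/\nu$. The HBBM is the case $K=2$. The Bayes estimate of $\pi_j$ is $\pi_j^*=g_{A_j}(\alpha)$, where

$$g_a(\alpha)=\frac{a+\alpha}{|a|+\nu}.$$

A *design* is a probability vector $q=(q_1,\dots,q_N)$. We let $J\to\infty$ in such a way that the number $J_n$ of categories of size $n$ satisfies $J_n/J\to q_n$, with $J_n=0$ if $q_n=0$. For complete inference we always assume $q_1<1$, since $\nu$ is otherwise not identifiable.

Let $S_d$ be the collection of the sums $\sum_{j:\,n_j=n}\varphi(A_j)$, for all sizes $n$ and all monomials $\varphi$ of degree at most $d$. An *encoder of degree $d$* is a rule

$$\hat\pi_j=f(A_j,S_d)\in[0,1]^K,$$

where $f$ is an arbitrary function. Each category thus has full access to its own counts, and it learns from the others through $d$ moments.

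**Remark 2.1.** *An iteration of spectral inference averages polynomials of degree at most 2 in the counts. Their coefficients depend only on the sizes and on the current estimates of $\mu$ and $\nu$. The spectral encoder therefore has degree 2, for any fixed initial values and any stopping rule based on those estimates. The BLUE has degree 1. At the other end, $S_N$ determines how many categories have each count vector. Every encoder that uses the counts and treats the categories symmetrically thus has degree $N$.*

The *regret* of an encoder is its total excess error over the Bayes estimates:

$$\mathrm{Reg}(f,\alpha)=\sum_j\mathbb E\big[\|\hat\pi_j-\pi_j\|^2-\|\pi_j^*-\pi_j\|^2\big]=\sum_j\mathbb E\|\hat\pi_j-\pi_j^*\|^2 .$$

We define the local minimax regret and the *price* of degree $d$ by

$$r_d(\alpha,q)=\lim_{\varepsilon\to0}\,\liminf_{J\to\infty}\ \inf_{f\text{ of degree }d}\ \sup_{\|\alpha'-\alpha\|\le\varepsilon}\mathrm{Reg}(f,\alpha'),\qquad \rho_d=\frac{r_d}{r_N}.$$

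For partial inference we restrict $\alpha'$ to $|\alpha'|=\nu$, and we write $r_d^\circ$ and $\rho_d^\circ$. A price $\rho$ means that, asymptotically, $\rho$ times as many categories are needed to reach the same regret per category.

Let $\mathbb E_n$ denote expectation for one count vector $A$ of size $n$. Let $p(a)$ be its probability mass function and $s=\nabla_\alpha\log p$ its score. Let $s_d$ be the coordinatewise projection of $s$, in $L^2(p)$, onto the polynomials of degree at most $d$. With $G_a$ the Jacobian matrix of $g_a$, we set

$$I_d=\sum_nq_n\,\mathbb E_n\big[s_ds_d^\top\big],\qquad W=\sum_nq_n\,\mathbb E_n\big[G_A^\top G_A\big].$$

In particular, $I_N$ is the Fisher information per category.

**Theorem 2.2.** *For $d\ge2$, the matrix $I_d$ is positive definite and*

$$r_d=\operatorname{tr}\big(WI_d^{-1}\big).$$

*A single sequence of encoders of degree $d$ has this limiting regret at every $\alpha$. For partial inference, the same statements hold for $d\ge1$, with $W$ and $I_d$ restricted to the hyperplane $\sum_iu_i=0$.*

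This is the formula that the classical theory of estimating equations predicts. The theorem ensures that non-smooth functions of the moments cannot do better.

**Remark 2.3.** *Let $K=2$. We show in section B that the BLUE attains $r_1^\circ$. We also show that $r_2$ is attained by the solution of the spectral fixed-point equations that is nearest to a pilot moment estimate. The prices $\rho_1^\circ$ and $\rho_2$ are therefore the exact factors by which these two encoders can be improved. We use no statement about the convergence of the spectral iteration.*

## 3 The price of moments

We begin by splitting the information according to degree. For $k\ge1$, let

$$\lambda_k(n)=\prod_{i=0}^{k-1}\frac{n-i}{n+\nu+i},\qquad \Lambda_k=\sum_nq_n\lambda_k(n),\qquad w_k=\frac1k+\frac1{\nu+k-1}.$$

We also set $\lambda_0(n)=1$. Note that $\lambda_k(n)$ is non-increasing in $k$ and vanishes for $k>n$. Define the quadratic forms

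$$Q_k(u)=e_k\Big[\sum_ib_{ik}u_i^2+(-1)^k\sum_{i\ne i'}u_iu_{i'}\Big],\qquad e_k=\frac{(k-1)!}{(\nu)_k},\qquad b_{ik}=\frac{(\nu-\alpha_i)_k}{(\alpha_i)_k},$$

where the second sum is over ordered pairs.

**Proposition 3.1.** *The forms $Q_k$ are positive semidefinite, and*

$$I_d=\sum_{k=1}^dw_k\Lambda_kQ_k.\tag{1}$$

The numbers $\lambda_k(n)$ are the known eigenvalues of the Gibbs sampler for this model (Diaconis et al., 2008; Khare and Zhou, 2009). For a uniform prior, they also govern the minimax rates of Lee and Kennedy (2026) for binomial mixing densities.

We treat partial inference first.

**Theorem 3.2.** *For every $K\ge2$, every design $q$ and every $\nu>0$,*

$$\sup_{\alpha:\,|\alpha|=\nu}\rho_1^\circ(\alpha,q)=\frac{\nu}{\nu+1}\cdot\frac{\sum_nq_n\sum_{i=0}^{n-1}\frac1{\nu+i}}{\sum_nq_n\frac n{n+\nu}}.\tag{2}$$

*The supremum is approached as all classes but one become rare.*

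**Remark 3.3.** *If all sizes equal $N$ and $\nu$ is fixed, (2) is asymptotic to $\frac\nu{\nu+1}\log N$. The BLUE can therefore be improved by an unbounded factor, although it is optimal among all encoders of degree 1.*

We now turn to complete inference. Let $L_d(N,K)$ be the supremum of $\rho_d(\alpha,q)$ over all $\alpha\in(0,\infty)^K$ and all designs on $\{1,\dots,N\}$ with $q_1<1$.

**Theorem 3.4.** *For all $K\ge2$, $N\ge3$ and $2\le d\le N$,*

$$-8\ \le\ L_d(N,K)-\frac{\log(N/\log N)}{H_d-1}\ \le\ 4.\tag{3}$$

*Moreover,*

$$\frac{\log\big(N/(3d\log N)\big)-2}{H_d-1}\ \le\ L_d(N,K)\ \le\ 1+\frac{1+\log^+(N/d^2)}{H_d-1}.\tag{4}$$

**Corollary 3.5.** *Let $N\to\infty$, with $2\le d\le N$ and $K\ge2$ depending on $N$. If $\log d/\log N\to\gamma$, then*

$$L_d(N,K)\to\max\Big(1,\frac{1-\gamma}{\gamma}\Big),$$

*where the limit is infinite for $\gamma=0$. The worst-case price stays bounded if and only if $\liminf\log d/\log N>0$. It tends to 1 if and only if $\liminf\log d/\log N\ge1/2$.*

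The example behind the lower bounds has one common class, the other classes being rare. Its concentration is about $3d\log N$. Most of its categories are seen once, and the rest are seen $N$ times. The singletons pin down $\mu$, so that the regret comes from estimating $\nu$. The information about $\nu$ is spread over the degrees $2\le k\lesssim N/\nu$ roughly in proportion to $1/k$. An encoder of degree $d$ collects only the beginning of this harmonic series.

The upper bounds say that no prior and no design are substantially worse. They rest on lemma C.1, which bounds each $Q_k$ by any two consecutive earlier forms, with coefficients that do not depend on $K$ or $\mu$.

**Remark 3.6.** *The price can be avoided without maximising the likelihood. By the proof of theorem 2.2, a single Fisher scoring step from a pilot moment estimate attains $r_N$.*

## 4 Exact benchmarks

A loss also appears in two familiar designs, both with $K=2$. The first has equal sizes and a symmetric bimodal prior, as in the statistical benchmark of Bouayad and Mihelich.

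**Proposition 4.1.** *If all sizes equal $N\ge2$ and $\alpha_1=\alpha_2\to0$, then*

$$\rho_2\to\frac{(N+1)H_{N-1}}{3(N-1)}.$$

Table 1: Prices for equal sizes

| $N$ | partial inference, $\nu=10$, rare class (theorem 3.2) | complete inference, bimodal limit (proposition 4.1) |
|---|---|---|
| 10 | 1.31 | 1.15 |
| 100 | 2.44 | 1.76 |
| 1000 | 4.28 | 2.50 |

**Remark 4.2.** *Bouayad and Mihelich report their largest advantage over likelihood inference for a bimodal prior. Proposition 4.1 shows that, for strongly bimodal priors and large sizes, the asymptotic comparison goes the other way. We have not rerun their experiment, which uses a finite number of categories and a numerical optimiser.*

The second design is Zipf's law, a standard description of high-cardinality variables.

**Proposition 4.3.** *Suppose that the proportion of categories of size at least $m$ is $1/m$, for $1\le m\le N$. Fix $d\ge2$. If first $\alpha_1\to0$, and then $\nu\to\infty$ and $N/\nu\to\infty$, we have*

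$$\rho_d\to\frac d{d-1}.$$

In this regime, the best two-moment encoder has twice the optimal regret.

## Conclusion and further directions

We have found the worst-case price of fitting a target encoder from $d$ moments, up to an additive constant and uniformly in the number of classes. Two moments are always within a logarithmic factor of the optimal regret, and this factor cannot be reduced. Making it bounded takes a number of moments that is a power of the largest category size.

Our results take the limit in the number of categories first, and they assume that the model is correct. It would be useful to know how many categories are needed before the price is felt. The corresponding question for misspecified priors also remains open.

## References

F. J. Anscombe. Sampling theory of the negative binomial and logarithmic series distributions. *Biometrika*, 37:358–382, 1950.

A. Balanov, T. Bendory, and D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. *arXiv:2605.30095*, 2026.

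A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript, n.d.

M. Crowder. On linear and quadratic estimating functions. *Biometrika*, 74:591–597, 1987.

P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23:151–178, 2008.

P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26:363–397, 1998.

R. A. Fisher. The negative binomial distribution. *Annals of Eugenics*, 11:182–187, 1941.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. *arXiv:2611.37578*, 2026.

R. G. Jarrett. Bounds and expansions for Fisher information when the moments are known. *Biometrika*, 71:101–113, 1984.

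K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Annals of Applied Probability*, 19:737–777, 2009.

J. C. Kleinman. Proportions with extraneous variance: single and independent samples. *Journal of the American Statistical Association*, 68:46–54, 1973.

J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. *arXiv:2610.04135*, 2026.

D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3(1):27–32, 2001.

C. R. Rao. Asymptotic efficiency and limiting information. In *Proc. 4th Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1961.

L. R. Shenton. Maximum likelihood and the efficiency of the method of moments. *Biometrika*, 37:111–116, 1950.

## Supplementary material

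### A Proof of proposition 3.1

Fix a size $n$. In $L^2(\mathrm{Dirichlet}(\alpha))$, let $V_k$ be the space of polynomials of degree at most $k$ that are orthogonal to all polynomials of degree less than $k$. Let $T\psi(a)=\mathbb E_n[\psi(\pi)\mid A=a]$. Its adjoint is $T^*\varphi(\pi)=\mathbb E_n[\varphi(A)\mid\pi]$.

We first recall the diagonalisation argument of Diaconis et al. (2008). For a multi-index $\kappa$ with $|\kappa|=k$,

$$T\pi^\kappa=\frac{\prod_i(a_i+\alpha_i)_{\kappa_i}}{(n+\nu)_k},\qquad T^*\prod_ia_i(a_i-1)\cdots(a_i-\kappa_i+1)=n(n-1)\cdots(n-k+1)\,\pi^\kappa .$$

So neither operator raises degrees, and $T^*T\pi^\kappa-\lambda_k(n)\pi^\kappa$ has degree less than $k$. Since $T^*T$ is self-adjoint, it preserves $V_k$. It therefore acts on $V_k$ as multiplication by $\lambda_k(n)$.

Let $\psi=\sum_iu_i(\log\pi_i-\mathbb E\log\pi_i)$, and let $\psi_k$ be its projection on $V_k$. Differentiating the mixture that defines $p$ gives $u^\top s=T\psi$. Because $T^*$ does not raise degrees, $T$ preserves orthogonality to the polynomials of degree at most $d$. Hence

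$$u^\top s_d=T(\psi_1+\dots+\psi_d),\qquad \mathbb E_n(u^\top s_d)^2=\sum_{k=1}^d\lambda_k(n)\,\mathbb E\psi_k^2.\tag{5}$$

It remains to prove that $\mathbb E\psi_k^2=w_kQ_k(u)$.

The vector $(\pi_{i'}/(1-\pi_i))_{i'\ne i}$ is independent of $\pi_i$. Conditional expectation given $\pi_i$ is therefore an orthogonal projection that does not raise degrees, and so it commutes with the projection on $V_k$. It follows that the projection of $\log\pi_i$ on $V_k$ is its projection on $R(\pi_i)$, where $R$ is the Jacobi polynomial

$$R(x)=\frac{(-1)^k}{\omega(x)}\frac{d^k}{dx^k}\big[\omega(x)x^k(1-x)^k\big]$$

and $\omega$ is the density of $\mathrm{Beta}(\alpha_i,\nu-\alpha_i)$. The leading coefficient of $R$ is $(\nu+k-1)_k$.

Integration by parts gives $\mathbb E[\varphi(\pi_i)R(\pi_i)]=\mathbb E[\varphi^{(k)}(\pi_i)\pi_i^k(1-\pi_i)^k]$. The boundary terms vanish when $\varphi$ is a polynomial, $\log x$ or $\log(1-x)$. We obtain

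$$\mathbb E[R\log\pi_i]=(-1)^{k-1}e_k(\nu-\alpha_i)_k,\qquad \mathbb E[R\log(1-\pi_i)]=-e_k(\alpha_i)_k,$$

$$\mathbb E R^2=\frac{k!\,(\nu+k-1)_k(\alpha_i)_k(\nu-\alpha_i)_k}{(\nu)_{2k}}=\frac{e_k}{w_k}(\alpha_i)_k(\nu-\alpha_i)_k .$$

The projection of $\log\pi_i$ thus has squared norm $w_ke_kb_{ik}$. For $i'\ne i$, the function $\mathbb E[\log\pi_{i'}\mid\pi_i]$ equals $\log(1-\pi_i)$ plus a constant. The projections of $\log\pi_i$ and $\log\pi_{i'}$ thus have inner product $(-1)^kw_ke_k$. This proves the proposition. ∎

We record two identities that follow from the definition of $Q_k$:

$$Q_1(u)=\sum_i\frac{u_i^2}{\alpha_i}-\frac1\nu\Big(\sum_iu_i\Big)^2,\tag{6}$$

$$Q_m(u)+\frac{m-1}{\nu+m-1}Q_{m-1}(u)=e_m\sum_i(b_{im}+b_{i,m-1})u_i^2\qquad(m\ge2).\tag{7}$$

By (6) and the Cauchy–Schwarz inequality, the kernel of $Q_1$ is $\mathbb R\alpha$. So $I_d$ is positive definite on the hyperplane $\sum_iu_i=0$ for $d\ge1$. By (7) with $m=2$, it is positive definite on $\mathbb R^K$ when $d\ge2$ and $q_1<1$.

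### B Proof of theorem 2.2 and remark 2.3

Let $C_a$ be the number of categories with $A_j=a$. We only consider vectors $a$ with $q_{|a|}>0$. We first compute the limiting information of $S_d$, in the sense of Rao (1961). The proof uses integer moves that preserve the statistic, a device familiar from Diaconis and Sturmfels (1998).

**Lemma B.1.** *Let $I^{(J)}$ be the Fisher information of $S_d$. Then $I^{(J)}/J\to I_d$ at every $\alpha$, and $I^{(J)}/J$ is uniformly bounded on compact sets of parameters.*

*Proof.* The score of $S_d$ is $\mathbb E[\sum_js(A_j)\mid S_d]$, which gives the boundedness. The sum $\sum_js_d(A_j)$ is a function of $S_d$, and its covariance matrix is $JI_d+o(J)$. It therefore suffices to show that $\mathbb E[\sum_j(s-s_d)(A_j)\mid S_d]$ is bounded in $L^2$.

We treat one size $n$ and one coordinate at a time. The corresponding sum has the form $\sum_{|a|=n}v_aC_a/p(a)$, where $\sum_av_a\varphi(a)=0$ for every monomial $\varphi$ of degree at most $d$. These linear conditions on $v$ have integer coefficients, so by linearity we may assume that $v$ is an integer vector. Its positive and negative parts $v^+$ and $v^-$ then have the same total $m$, and the same moments up to degree $d$. Put

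$$\Phi^\pm=\prod_a\ \prod_{i=0}^{v_a^\pm-1}\frac{C_a-i}{J_np(a)}.$$

The vector $C=(C_a)_{|a|=n}$ is multinomial with $J_n$ trials. Let $C'$ be multinomial with the same probabilities and $J_n-m$ trials. The multinomial formula gives, for any function $\chi$,

$$\mathbb E[\Phi^\pm\chi(C)]=\frac{J_n!}{(J_n-m)!\,J_n^m}\,\mathbb E\chi(C'+v^\pm).$$

The tables $C'+v^+$ and $C'+v^-$ have the same moments up to degree $d$, and categories of other sizes are independent of $C$. Hence $\mathbb E[\Phi^+-\Phi^-\mid S_d]=0$.

The variables $Z_a=C_a/(J_np(a))-1$ are $O(J^{-1/2})$ in every $L^r$ with $r<\infty$. Expanding the products gives $\Phi^+-\Phi^-=\sum_av_aZ_a+O(1/J)$ in $L^2$. Since $\sum_av_aC_a/p(a)=J_n\sum_av_aZ_a$, the conditional expectation of this sum is $O(1)$ in $L^2$. ∎

*Lower bound.* Let $\omega$ be a smooth probability density supported in the ball $\|\alpha'-\alpha\|\le\varepsilon$, with finite $I_\omega=\int\nabla\omega\nabla\omega^\top/\omega$. We use the van Trees inequality (Gill and Levit, 1995). For a smooth real function $g$, an estimator $\hat g(S_d)$ and a fixed non-zero vector $v$, it states that

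$$\int\mathbb E_{\alpha'}\big(\hat g-g(\alpha')\big)^2\,\omega(\alpha')\,d\alpha'\ \ge\ \frac{\big(\int v^\top\nabla g\;\omega\big)^2}{\int I^{(J)}(v)\,\omega+I_\omega(v)}.\tag{8}$$

It applies because $S_d$ takes finitely many values, with smooth positive probabilities.

If $\nabla g(\alpha)\neq0$, take $v=I_d(\alpha)^{-1}\nabla g(\alpha)$. Let $J\to\infty$ and then $\varepsilon\to0$. By lemma B.1, dominated convergence and continuity, $J$ times the right side of (8) tends to $\nabla g^\top I_d^{-1}\nabla g$, evaluated at $\alpha$. If $\nabla g(\alpha)=0$, this limiting lower bound is trivial.

Now fix $\eta\in(0,1)$. For small $\varepsilon$, Hoeffding's inequality shows that $C_a\ge(1-\eta)Jq_{|a|}p_\alpha(a)$ outside an event of exponentially small probability, uniformly over the ball. Encoders are bounded, so uniformly in $f$ and $\alpha'$,

$$\mathrm{Reg}(f,\alpha')\ge(1-\eta)J\sum_aq_{|a|}p_\alpha(a)\,\mathbb E_{\alpha'}\|f(a,S_d)-g_a(\alpha')\|^2-o(1).$$

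Integrate against $\omega$, and apply (8) to each coordinate of each $g_a$. This gives $r_d\ge(1-\eta)\operatorname{tr}(WI_d^{-1})$, and $\eta$ is arbitrary.

*Upper bound.* We define the pilot estimate $\tilde\alpha=\tilde\nu\tilde\mu$ as follows. Let $\tilde\mu$ be the mean of the vectors $A_j/n_j$. For $n_j\ge2$, the quantity $\sum_iA_{ji}(A_{ji}-1)/(n_j(n_j-1))$ has expectation $(\nu\|\mu\|^2+1)/(\nu+1)$. We obtain $\tilde\nu$ by equating the mean of these quantities to $(\tilde\nu\|\tilde\mu\|^2+1)/(\tilde\nu+1)$. Set

$$U(\alpha')=\frac1J\sum_js_d(A_j;\alpha'),\qquad \hat\alpha=\tilde\alpha+I_d(\tilde\alpha)^{-1}U(\tilde\alpha),\qquad \hat\pi_j=g_{A_j}(\hat\alpha).$$

Here $I_d$ is computed with the actual proportions $J_n/J$. If an estimate is undefined or leaves the parameter space, we use a fixed parameter value instead. This encoder has degree $d$.

Let $F=(C_a/J)_a$ and $\Delta=\|F-\mathbb EF\|$. Near $\mathbb EF$, the pilot is a smooth function of $F$, equal to $\alpha$ at $\mathbb EF$. Differentiating the identity $\mathbb E_ns_d=0$ gives

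$$\mathbb E_n\nabla s_d=-\mathbb E_n[s_ds^\top]=-\mathbb E_n[s_ds_d^\top].$$

For $\Delta$ below a fixed threshold, Taylor's formula then yields

$$\hat\alpha-\alpha=I_d^{-1}U(\alpha)+O(\Delta^2).\tag{9}$$

The threshold is exceeded with exponentially small probability. We also have $U(\alpha)=O(\Delta)$, $\mathbb E\Delta^3=O(J^{-3/2})$ and $J\operatorname{Cov}U(\alpha)\to I_d$. Therefore

$$\mathrm{Reg}(f,\alpha)=J\,\mathbb E\big[U(\alpha)^\top I_d^{-1}WI_d^{-1}U(\alpha)\big]+o(1)\to\operatorname{tr}(WI_d^{-1}).$$

All these estimates are locally uniform in $\alpha$, and the limit is continuous. This proves the theorem for complete inference. For partial inference, both arguments apply within the hyperplane $|\alpha'|=\nu$, with the pilot $\nu\tilde\mu$. ∎

*Proof of remark 2.3.* By the implicit function theorem, when $\Delta$ is small, $U$ has a unique zero in a fixed neighbourhood of $\alpha$. This zero satisfies (9), and it is the zero nearest to the pilot. The corresponding encoder, with the same default as above, therefore also attains the optimal regret.

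Let $K=d=2$. The map $u\mapsto\psi_1+\psi_2$ of section A is injective, since $I_2$ is positive definite. It is thus onto the two-dimensional space $V_1\oplus V_2$. By (5), the equation $U=0$ says that the averaged posterior expectation of every quadratic polynomial equals its prior expectation. These are the spectral fixed-point equations. For partial inference with $d=1$, the same argument gives the equation for the first moment, whose solution is the BLUE. ∎

### C Two lemmas

**Lemma C.1.** *The sequences $e_k$ and $e_kb_{ik}$ are decreasing in $k$. For $k>m\ge2$ and all $u$,*

$$Q_k(u)\le Q_m(u)+\frac{m-1}{\nu+m-1}\,Q_{m-1}(u).$$

*Proof.* The ratios of consecutive terms of the two sequences are

$$\frac k{\nu+k}<1\qquad\text{and}\qquad\frac k{\alpha_i+k}\cdot\frac{\nu-\alpha_i+k}{\nu+k}<1 .$$

Put $x_i=(\alpha_i)_{m-1}$. The polynomial $x\mapsto(x)_{m-1}$ has non-negative coefficients and no constant term, so it is superadditive on $[0,\infty)$. Hence $\sum_{i'\ne i}x_{i'}/x_i\le b_{i,m-1}$. Summing the inequalities $2|u_iu_{i'}|\le(x_{i'}/x_i)u_i^2+(x_i/x_{i'})u_{i'}^2$ gives

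$$\Big|\sum_{i\ne i'}u_iu_{i'}\Big|\le\sum_ib_{i,m-1}u_i^2 .$$

By this bound and the two monotonicities,

$$Q_k(u)\le e_k\sum_i(b_{ik}+b_{i,m-1})u_i^2\le e_m\sum_i(b_{im}+b_{i,m-1})u_i^2 .$$

We conclude with (7). ∎

**Lemma C.2.** *For $d\ge0$, let $\tau_d(n)=\sum_{k>d}w_k\lambda_k(n)$. Then*

$$\tau_d(n)=\sum_{m=d+1}^n\frac{(m-d)\,\lambda_d(m)}{m(m+\nu-1)}.\tag{10}$$

*For $2\le d<n\le N$,*

$$\frac{\tau_d(n)}{\lambda_d(n)}\le\min\Big\{\log\Big(1+\frac N{\nu+1}\Big),\ 1+\log^+\frac N{d^2}\Big\}.\tag{11}$$

*Proof.* For $1\le k\le m$, the definition of $\lambda_k$ gives

$$\lambda_k(m)-\lambda_k(m-1)=\frac{k(\nu+k-1)}{m(m+\nu-1)}\,\lambda_k(m),\tag{12}$$

$$(\nu+2k-1)\lambda_k(m)=(m-k+1)\lambda_{k-1}(m)-(m-k)\lambda_k(m).$$

Multiply (12) by $w_k=(\nu+2k-1)/(k(\nu+k-1))$ and sum over $d<k\le m$. By the second identity, the sum telescopes to

$$\tau_d(m)-\tau_d(m-1)=\frac{(m-d)\lambda_d(m)}{m(m+\nu-1)}.$$

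Since $\tau_d(d)=0$, this proves (10).

By (12), $\lambda_d(m)$ is non-decreasing in $m$. For $d\ge2$, we thus have $\tau_d(n)/\lambda_d(n)\le\sum_{m=3}^N1/(m+\nu-1)$, which gives the first bound in (11).

By (12) again, the $m$th term of (10) equals

$$\frac{m-d}{d(\nu+d-1)}\big[\lambda_d(m)-\lambda_d(m-1)\big].$$

For $m\le d^2$ the first factor is at most 1, so these terms add up to at most $\lambda_d(n)$. Each remaining term of (10) is at most $\lambda_d(n)/m$. This gives the second bound. ∎

### D Proof of theorem 3.2

On the hyperplane $\sum_iu_i=0$, we have $\sum_{i\ne i'}u_iu_{i'}=-\sum_iu_i^2$. By the monotonicities in lemma C.1,

$$Q_k(u)\le e_k\sum_i(b_{ik}+1)u_i^2\le e_1\sum_i(b_{i1}+1)u_i^2=Q_1(u).$$

Theorem 2.2 and (1) then give

$$\rho_1^\circ\le\frac{\sum_{k\ge1}w_k\Lambda_k}{w_1\Lambda_1}.\tag{13}$$

By (10) with $d=0$, this is the right side of (2).

Now take

$$\alpha=(\varepsilon,\dots,\varepsilon,\ \nu-(K-1)\varepsilon),\qquad\varepsilon\to0.\tag{14}$$

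For $i<K$ we have $\varepsilon e_kb_{ik}\to1$, and the other coefficients of $Q_k$ stay bounded. So $\varepsilon Q_k(u)\to\sum_{i<K}u_i^2$ for every $k$. This limit is positive definite on the hyperplane. There we also have $G_au=u/(|a|+\nu)$, so the restriction of $W$ does not depend on $\varepsilon$. Hence $\rho_1^\circ$ tends to the right side of (13). ∎

### E Proof of theorem 3.4 and corollary 3.5

Write $h=H_d-1\ge1/2$, $\ell=\log N>1$ and $y=\nu+1$.

*Upper bounds.* Let $c_2=\frac12+\frac1{3y}$, let $c_m=1/m$ for $3\le m\le d$, and let $c_1=c_{d+1}=0$. Fix $k>d$. Multiply the inequality of lemma C.1 by $c_m$ and sum over $2\le m\le d$. As quadratic forms,

$$\Big(h+\frac1{3y}\Big)Q_k\le\sum_{m=1}^d\Big(c_m+\frac{m\,c_{m+1}}{\nu+m}\Big)Q_m\le\sum_{m=1}^dw_mQ_m.\tag{15}$$

The last step holds coefficient by coefficient:

- For $m=1$, the coefficient is $c_2/y<1<w_1$.
- For $m=2$, it is at most $\frac12+\frac1{3y}+\frac2{3(y+1)}\le\frac12+\frac1y=w_2$.
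- For $m\ge3$, it is at most $\frac1m+\frac1{\nu+m}\le w_m$.

Let $n>d$. Since $\lambda_m(n)\ge\lambda_d(n)$ for $m\le d$, inequality (15) implies

$$\sum_{k>d}w_k\lambda_k(n)Q_k\le\frac{\tau_d(n)/\lambda_d(n)}{h+1/(3y)}\sum_{m=1}^dw_m\lambda_m(n)Q_m .$$

For $n\le d$, the left side is zero. Let $M$ be the right side of (11). Averaging over the design, we obtain

$$I_N\le\Big(1+\frac M{h+1/(3y)}\Big)I_d,\qquad\text{and hence}\qquad\rho_d\le1+\frac M{h+1/(3y)}$$

by theorem 2.2. The second bound in (11) now gives the upper bound in (4).

With $X=\log(1+N/y)$, the first bound in (11) gives

$$\rho_d\le1+\frac1h\Big(X-\frac X{3hy+1}\Big).\tag{16}$$

We show that the bracket is at most $\log(N/\ell)+3h$, which proves the upper bound in (3).

If $y\ge\ell$, then $X\le\log(2N/\ell)$, and $\log2\le3h$.

If $y<\ell$, put $t=\ell/y$. Then $X\le\log(2N/\ell)+\log t$. We also have $X\ge\log(N/\ell)\ge\ell/2$ and $3hy+1\le5hy$. The bracket in (16) is therefore at most

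$$\log\frac{2N}\ell+\log t-\frac t{10h}\ \le\ \log\frac N\ell+\log(20h)-1 .$$

Finally, $\log(20h)-1\le3h$ for $h\ge1/2$. Indeed, this holds at $h=1/2$, and the left side has derivative at most 2.

*Lower bounds.* We first choose the design. Fix $\alpha$, and let $q_1=1-\eta$ and $q_N=\eta$. Put $B_d=\sum_{k\le d}w_k\lambda_k(N)Q_k$, which is positive definite. Since $w_1\lambda_1(1)=1/\nu$,

$$I_d=\frac{1-\eta}\nu\,Q_1+\eta B_d .$$

The kernel of $Q_1$ is $\mathbb R\alpha$. Diagonalising $Q_1$ and $B_d$ simultaneously shows that $\eta I_d^{-1}\to\alpha\alpha^\top/B_d(\alpha)$ as $\eta\to0$. Here $B_d(\alpha)$ is the value of the form at the vector $u=\alpha$.

A direct calculation gives $G_a\alpha=(|a|\alpha-\nu a)/(|a|+\nu)^2$. This is non-zero when $|a|=1$, so $\alpha^\top W\alpha$ has a positive limit. By theorem 2.2,

$$L_d(N,K)\ge\lim_{\eta\to0}\rho_d=\frac{B_N(\alpha)}{B_d(\alpha)}.\tag{17}$$

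We next choose the prior mean. Take $\alpha$ as in (14), and put $\delta=(K-1)\varepsilon$ and $t_k=\nu e_k$. In $Q_k(\alpha)$, the diagonal terms with $i<K$ add up to $\delta+o(\delta)$. The last diagonal term is $\delta t_k^2+o(\delta)$. The off-diagonal terms add up to $2(-1)^k\delta t_k+o(\delta)$. Thus

$$Q_k(\alpha)/\delta\to\big(1+(-1)^kt_k\big)^2 .$$

We have $t_1=1$, and $0<t_k\le1/y$ for $k\ge2$. Since $\lambda_k(N)\le1$, (17) gives

$$L_d(N,K)\ge\Big(\frac{y-1}{y+1}\Big)^2\frac{\tau_1(N)}{\sum_{k=2}^dw_k}.\tag{18}$$

We finally choose the concentration, by setting $y=3d\ell$. The first factor in (18) is at least $1-4/y$. The denominator is at most $h+(d-1)/y\le h(1+2(d-1)/y)$. Since $2d+2\le3d$,

$$L_d(N,K)\ge\Big(1-\frac{3d}y\Big)\frac{\tau_1(N)}h=\Big(1-\frac1\ell\Big)\frac{\tau_1(N)}h .$$

By (10) with $d=0$,

$$\tau_1(N)\ge\tau_0(N)-w_1=\sum_{m=2}^N\frac1{m+\nu-1}-1\ge\log\frac Ny-1 .$$

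As $\log(N/y)-1\le\ell$, we conclude that $L_d(N,K)\ge(\log(N/y)-2)/h$. This is the lower bound in (4).

The lower bound in (3) follows from the inequality $\log(3d)+2\le8h$. It holds for $d=2$. When $d$ increases by one, its left side grows by at most $1/d$ and its right side by $8/(d+1)$. ∎

*Proof of corollary 3.5.* If $\gamma>0$, then $h\sim\gamma\log N$. The two sides of (4) then tend to $(1-\gamma)/\gamma$ and to $\max(1,(1-\gamma)/\gamma)$. Since $L_d(N,K)\ge1$, the limit follows. If $\gamma=0$, then $h\le\log d=o(\log N)$, and (3) shows that $L_d(N,K)\to\infty$. The two equivalences follow by passing to subsequences along which $\log d/\log N$ converges. ∎

### F Proofs of propositions 4.1 and 4.3

*Proof of proposition 4.1.* Write $\alpha=(\varepsilon,\varepsilon)$. By symmetry, $W$ and $I_d$ are diagonal in the basis $u_\pm=(1,\pm1)$, so

$$r_d=\frac{W(u_+)}{I_d(u_+)}+\frac{W(u_-)}{I_d(u_-)}.$$

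We have $G_au_-=u_-/(N+\nu)$ and $G_au_+=(Nu_+-2a)/(N+\nu)^2$. As $\varepsilon\to0$, the law of $A$ concentrates on $(N,0)$ and $(0,N)$, so both $W(u_\pm)$ tend to $2/N^2$.

Here $Q_k(u_\pm)=2e_k(1\pm(-1)^k)$. By (1), $I_d(u_-)$ is at least of order $\varepsilon^{-2}$, while

$$I_2(u_+)=4w_2e_2\lambda_2(N)\sim\frac{3(N-1)}{(N+1)\,\varepsilon}.$$

We compute $I_N(u_+)$ directly. For $0<m<N$,

$$p(m,N-m)=\binom Nm\frac{(\varepsilon)_m(\varepsilon)_{N-m}}{(2\varepsilon)_N}\sim\frac{\varepsilon N}{2m(N-m)},$$

and the logarithmic derivative of this rational function of $\varepsilon$ is asymptotic to $1/\varepsilon$. For $m\in\{0,N\}$ the logarithmic derivative is bounded. Hence $I_N(u_+)\sim H_{N-1}/\varepsilon$.

The terms in $u_-$ are thus negligible in both $r_2$ and $r_N$. So $\rho_2\sim I_N(u_+)/I_2(u_+)$, which gives the result. ∎

*Proof of proposition 4.3.* Let $\alpha=(\varepsilon,\nu-\varepsilon)$, and use coordinates $(x,z)$ defined by $u=(x\varepsilon,z\nu)$. This change of coordinates leaves $\operatorname{tr}(WI_d^{-1})$ unchanged. As in section E,

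$$Q_k(u)/\varepsilon\to\big(x+(-1)^kt_kz\big)^2\qquad(\varepsilon\to0).$$

The first coordinate of $G_au$ is $-z\nu a_1/(|a|+\nu)^2+O(\varepsilon)$, and the second is its opposite. The first two moments of the count of class 1 are asymptotic to positive multiples of $\varepsilon$. Hence $W(u)/\varepsilon\to cz^2$ for some $c>0$. The limit of $I_d/\varepsilon$ is positive definite, so theorem 2.2 gives

$$\rho_d\to\frac{M_N}{M_d},\qquad\text{where}\quad M_d=\min_x\sum_{k=1}^dw_k\Lambda_k\big(x+(-1)^kt_k\big)^2 .$$

For the Zipf design, (10) gives

$$\bar\tau_d:=\sum_{k>d}w_k\Lambda_k=\sum_{m=d+1}^N\frac{(m-d)\lambda_d(m)}{m^2(m+\nu-1)}.$$

Let $\nu\to\infty$ and $N/\nu\to\infty$. For $d\ge1$ we have $\lambda_d(m)\le m/(m+\nu)$, so the $m$th term is at most $1/((m+\nu)(m+\nu-1))$. Dominated convergence, with $m=\xi\nu$, yields

$$\nu\bar\tau_d\to\int_0^\infty\frac{\xi^{d-1}}{(1+\xi)^{d+1}}\,d\xi=\frac1d .$$

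For $d=0$, Fatou's lemma gives $\nu\bar\tau_0\to\infty$. Therefore

$$\nu w_1\Lambda_1\to\infty,\qquad \nu\sum_{k=2}^dw_k\Lambda_k\to1-\frac1d,\qquad\nu\sum_{k=2}^Nw_k\Lambda_k\to1 .$$

Recall that $t_1=1$, and that $0<t_k\le1/(\nu+1)$ for $k\ge2$. Taking $x=1$ shows that $\nu M_d$ and $\nu M_N$ are bounded. The term $k=1$ then forces both minimisers to tend to 1. Hence $\nu M_d\to1-1/d$ and $\nu M_N\to1$, so that $M_N/M_d\to d/(d-1)$. ∎
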